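# Private Histograms from Anonymous Messages: The Cost of Central Accuracy on Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffled model of differential privacy (DP), sums and small histograms can be released with nearly the accuracy of a trusted curator while each of the $n$ users sends $1+o(1)$ messages. Ghazi, Kumar, Manurangsi and Pagh (2020) asked whether this extends to histograms with $\Omega(n)$ buckets. We show that it does not, and that *no constant number of messages suffices*.

Let $L=\min\{\ln(1/\delta),n\}$. Constant mean squared error per bucket requires $\Omega(\log L/\log\log L)$ messages per user, for any analyzer and any message length. Conversely, for $\ln n\le L\le n^{1/3}$, we come arbitrarily close to the Discrete Laplace mechanism with $L^{o(1)}$ messages, where earlier protocols need $\Theta(L)$. We also determine what a small overhead buys: with $1+\rho$ messages and $\rho\ge\sqrt{L/n}$, the optimal squared error is $\Theta(L/\rho)$.

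## 1 Introduction

Differential privacy (Dwork et al., 2006) costs little accuracy when a curator may see the raw data. In this *central* model, adding Discrete Laplace noise to each bucket of a histogram gives constant mean squared error (MSE) per bucket, whatever the number $n$ of users and the number $B$ of buckets. A basic goal of distributed privacy is to match this accuracy without the curator and with little communication.

**Shuffled Privacy Model.** In the shuffled model (Bittau et al., 2017; Erlingsson et al., 2019; Cheu et al., 2019), the users' messages are randomly permuted before they reach the analyzer, and only the resulting multiset must be private. Every message is encrypted and anonymized separately, so the number of messages per user is a main measure of cost.

**Summation.** For constant $\varepsilon$ and inverse-polynomial $\delta$, the split-and-mix protocol of Ishai et al. (2006) achieves central accuracy with $O(1)$ messages (Balle et al., 2020; Ghazi et al., 2020c). Ghazi et al. (2020a) reduced this to $1+o(1)$ messages for binary summation, by hiding the inputs among noise messages that cancel. Ghazi et al. (2021) did the same for real summation.

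**Histograms.** Run on every bucket, the protocol of Ghazi et al. (2020a) has near-central error. With the sharper analysis of Ghazi et al. (2021), it sends $1+O(B\log(1/\delta)/n)$ messages per user. This is $\Theta(\log(1/\delta))$ already for $B=n$. Ghazi et al. (2020a, Section 6) left open whether negligible overhead is possible for $B=\Omega(n)$.

Other histogram protocols (Ghazi et al., 2019; Balcer & Cheu, 2020; Cheu & Zhilyaev, 2021; Luo et al., 2022) have an MSE that grows with $\log(1/\delta)$. The closest to our question is that of Luo et al. With $1+\rho$ messages, $\rho\le1$, it has MSE $O(\log(1/\delta)/\rho)$. Its $\ell_\infty$ error is $O(\log n/\sqrt\rho)$ when $B$ and $1/\delta$ are polynomial in $n$.

**Lower Bounds.** Single-message histogram protocols have error $\tilde\Omega(\min\{n^{1/4},\sqrt B\})$ (Ghazi et al., 2019). Multi-message lower bounds are known for secure summation (Ghazi et al., 2020c), pure DP (Ghazi et al., 2020b), robust protocols (Balcer et al., 2021), and tasks in which each input has many relevant bits (Chen et al., 2021; Asi et al., 2024). To our knowledge, none of these excludes central accuracy for histograms with even $1+o(1)$ messages.

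### 1.1 Main Results

Throughout, $\varepsilon>0$ is fixed, constants may depend on it, and
$$L:=\min\{\ln(1/\delta),\,n\}.$$
The MSE of a protocol is its largest expected squared error over all datasets and buckets. As in Ghazi et al. (2020a), all users run the same randomizer. Our lower bounds allow public coins, arbitrary analyzers and messages of any length. They do not assume robustness.

**Theorem 1 (Multi-Message Lower Bound).** *There is $C=C(\varepsilon)$ such that the following holds for all $k,\sigma\ge1$. If an $(\varepsilon,\delta)$-DP histogram protocol has MSE at most $\sigma^2$ and each user sends at most $k$ messages in expectation, then*
$$\min\{B,\ n/\sigma^2\}\le C\,nk\,L^{-1/\kappa},\qquad\text{where }\kappa=\lceil 8e^{\varepsilon}k\rceil .$$
*If $k$ is an integer and no user ever sends more than $k$ messages, one can take $\kappa=k$.*

Rearranging gives the following.

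**Corollary 2.** *Let $B=\Omega(n)$ and let $L$ be sufficiently large. Constant MSE requires $\Omega(\log L/\log\log L)$ messages per user in expectation. With $O(1)$ messages, the MSE is $L^{\Omega(1)}$.*

For $\delta=1/\mathrm{poly}(n)$, the number of messages must therefore grow with $n$. This answers the question of Ghazi et al. (2020a) negatively. However, the growth can be far slower than in known protocols.

**Theorem 3 (Histogram Protocol).** *Fix $\gamma\in(0,1/2)$. Let $n$ be sufficiently large and $\ln n\le L\le n^{1/3}$. For every $B$, there is a public-coin $(\varepsilon,\delta)$-DP protocol with MSE at most $\mathrm{Var}(\mathrm{DLap}((1-\gamma)\varepsilon/2))$ in which each user sends, in expectation,*
$$\exp\big(O(\sqrt{\log L\,\log\log L})\big)$$
*messages of $O(\log n)$ bits. For $B=O(n)$, there is a private-coin protocol of the same cost whose error is within total variation distance $n^{-3}$ of a vector of independent $\mathrm{DLap}((1-\gamma)\varepsilon/2)$ variables.*

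The two message bounds do not match. They are the same expressions as the bounds of Katz & Trevisan (2000) and Kopparty et al. (2017) on the query complexity of constant-rate binary locally decodable codes of length $L$. Both of our proofs draw on that theory.

For small overhead we obtain tight bounds.

**Theorem 4 (Almost Single-Message Lower Bound).** *There is $c=c(\varepsilon)>0$ such that the following holds for every $(\varepsilon,\delta)$-DP histogram protocol with at most $1+\rho$ messages per user in expectation, where $0\le\rho\le c$.*

1. *If $B\ge6$, $L\ge3$ and the MSE is at most $\sigma^2$, then $\rho n+\sigma^2\ge cL\min\{B,\ n/\sigma^2\}$.*
2. *If $n$ is sufficiently large, $B\ge n$, $\delta\le1/n$ and $\rho\ge n^{-1/4}$, then on some dataset the $\ell_\infty$ error exceeds $c\ln n/\sqrt\rho$ with probability at least $1/2$.*

Part 1 exhibits a threshold. Overhead $O(BL/n)$ gives near-central accuracy, while overhead below $cBL/(2n)$ forces MSE $\Omega(\min\{BL,\sqrt{nL},L/\rho\})$.

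For $B\ge n$ and $\sqrt{L/n}\le\rho\le c$, the optimal MSE is thus $\Theta(L/\rho)$, attained by the protocol of Luo et al. (2022). Part 2 shows that their $\ell_\infty$ bound is also optimal.

### 1.2 Overview of Techniques

Suppose a user with input $x$ sends a message that identifies $x$. The other users must then send about $L$ such messages, or the event that none arrives would violate DP. This costs $BL$ messages in total and underlies Theorem 4. With several messages per user the argument fails, because no single message need say anything about the input.

**Sharing the Noise among Buckets.** Our protocol exploits this failure. A user sends a random punctured line through the point $x\in\mathbb F_q^d$. This is the query set of the local decoder for Reed–Muller codes (Beaver & Feigenbaum, 1990). Each point of the line is nearly uniform, so one pool of noise protects many buckets at once.

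Related encodings appear in private writing (Ostrovsky & Shoup, 1997) and in private information retrieval from anonymity (Ishai et al., 2006; 2024). Infinitely divisible and cancelling noise come from Ghazi et al. (2020a; 2021). The new step is to show, through local testability, that a nearly linear number of random lines is enough cancelling noise.

**Handling Arbitrary Analyzers.** Suppose each message stood for a vector and the analyzer added these up. Privacy would force about $L/k$ disjoint small sets of messages spanning each unit vector $e_x$. As in Katz & Trevisan (2000), a random fraction $p\approx L^{-1/k}$ of the messages would then span most of the $e_x$, giving $B\lesssim pnk$.

A general protocol has no such vectors. We replace them by three steps.

1. A test that simulates extra users shows that no list of $L/4$ messages reliably catches a message of a given user.
2. An entropy inequality transfers this property to smaller crowds, in which the analyzer is accurate. It follows that all messages of a user can be planted among a random $p$ fraction of the messages, without being reliably detected.
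3. Rearranging only that fraction can therefore move the estimate in $\Omega(\min\{B,n/\sigma^2\})$ coordinate directions. But there are only about $2^{O(pnk)}$ rearrangements. A Gaussian denoising bound, which takes the place of rank, compares the two quantities.

### 1.3 Organization

Section 2 fixes notation. Sections 3, 4 and 5 develop Theorems 4, 1 and 3, respectively. Section 6 lists open questions. The remaining proofs are in Appendices A–C.

## 2 Preliminaries

Each user holds an element of $[B]=\{1,\dots,B\}$, and $h_x$ is the number of users holding $x$. We write $e_x$ for a unit vector and $\|\cdot\|$ for the Euclidean norm.

**Shuffled Model.** A randomizer $R$ maps an input to a finite multiset of messages from a countable alphabet. The analyzer receives the *view*, which is the union of the $n$ multisets. A protocol is $(\varepsilon,\delta)$-DP if the views $V,V'$ of any two datasets differing in one user satisfy
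$$\Pr[V\in\mathcal S]\le e^\varepsilon\Pr[V'\in\mathcal S]+\delta\quad\text{for all }\mathcal S.$$
Message bounds must hold for every input. With public coins, privacy and the message bound must hold for every value of the coins, while the error is averaged over them. Note that $\delta\le e^{-L}$.

**Distributions.** $\mathrm{NB}(1,r)$ has mass $(1-r)r^j$ at each integer $j\ge0$. It is the sum of $n$ independent $\mathrm{NB}(1/n,r)$ variables. The difference of two independent $\mathrm{NB}(1,e^{-s})$ variables is the Discrete Laplace distribution $\mathrm{DLap}(s)$.

Convolution is denoted by $*$, and inequalities between measures hold setwise. The *law of $Y$ on an event $\mathcal E$* is the measure $\Pr[Y\in\cdot\,,\ \mathcal E]$.

## 3 A Lower Bound for Almost Single-Message Protocols

Let $4\le b\le B-2$. Let $\mu$ give mass $1/3$ to each of the *heavy* items $1$ and $2$, and mass $1/(3b)$ to each of $b$ *light* items. Fix the public coins, draw $X\sim\mu$ and $T\sim R(X)$, and define
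$$p_x(T)=\Pr[X=x\mid T],\qquad v_x=n\,\mathbb E[p_x(T)(1-p_x(T))].$$

For i.i.d. inputs from $\mu$, $v_x$ is the expected conditional variance of $h_x$ given all the *unshuffled* messages. It is therefore a lower bound on the squared error for bucket $x$. Balle et al. (2019) use posteriors in a similar way.

**Lemma 5.** *Let $\theta_0=e^{-\varepsilon}/12$, $\rho\le\theta_0$ and $L\ge3$. Consider an $(\varepsilon,\delta)$-DP protocol with at most $1+\rho$ expected messages per user. If $v_1,v_2\le A$ and at least $b/2$ light items have $v_x\le\theta_0n/(6b)$, then $\rho n+6A\ge bL/32$.*

Both parts of Theorem 4 follow by choosing $b$ suitably; see Appendix A.

## 4 A Lower Bound for Multi-Message Protocols

Fix a protocol as in Theorem 1 and a value of its public coins. Assume $L\ge4$, and set
$$\theta=e^{-\varepsilon}/2,\qquad t=\lfloor L/4\rfloor,\qquad p=2^{20/\theta}(\kappa^2/t)^{1/\kappa}.$$
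Then $p=O(L^{-1/\kappa})$. For either choice of $\kappa$ in Theorem 1, we have $\kappa\ge k$ and $\Pr[|R(x)|>\kappa]\le\theta/4$.

Give every message an independent uniform tag in $[0,1]$. This is post-processing, and it lets us treat views as sets.

Fix integers $m,b$ with $n/2<m\le n$ and $1\le b\le m$, and put $N=4m$. Let $X_1,X_2,\dots$ be independent and uniform in $[b]$. Let $T_i\sim R(X_i)$ and $V_j=T_1\cup\dots\cup T_j$.

### 4.1 Hiding Every Message of a User

The first lemma is our only use of privacy.

**Lemma 6 (No Short Lists).** *Let $\Lambda$ map each finite set of messages to a subset of size at most $t$. For every $x\in[b]$,*
$$\Pr[T_1\cap\Lambda(V_N)=\emptyset\mid X_1=x]\ge\theta .$$

This concerns a crowd of more than $n$ users, where nothing is promised about accuracy. The next lemma shows that shrinking the crowd reveals little more. Information is measured in bits.

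**Lemma 7 (Shrinking the Crowd).** $I(T_1;V_m\mid X_1,V_N)\le4k$.

Suppose $p<1$. Let $\nu_j$ be the law of the *marked view* $(V_j,S)$, where $S$ contains each message of $V_j$ independently with probability $p$.

**Lemma 8 (Planting).** *Let $X$ be uniform in $[b]$ and $T\sim R(X)$. Let $(V,S)\sim\nu_{m-1}$ be independent of them. There is an event $\mathcal H$, determined by these variables and independent auxiliary randomness, such that:*

- *$\Pr[\mathcal H]\ge\theta/4$;*
- *the law of $(X,V\cup T,S\cup T)$ on $\mathcal H$ is at most $\frac{16}{\theta}\,\mathrm{Unif}[b]\otimes\nu_m$.*

The second moment calculation in its proof is familiar from work on spread measures (Mossel et al., 2022).

### 4.2 A Substitute for Rank

For a finite set $\mathcal P\subset\mathbb R^b$, let $\Pi$ map each point to its nearest point in $\mathcal P$, breaking ties lexicographically. With $G$ a standard Gaussian vector, define
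$$\mathrm{risk}_x(\mathcal P,u)=\mathbb E\big[(\Pi(u+G)_x-u_x)^2\big].$$
We need the standard least squares and two-point bounds.

**Lemma 9.** *Let $u,u'\in\mathcal P$.*

1. $\sum_x\mathrm{risk}_x(\mathcal P,u)\le16\ln(2|\mathcal P|)$.
2. *If $\|u-u'-e_x\|\le1/2$, then $\mathrm{risk}_x(\mathcal P,u)+\mathrm{risk}_x(\mathcal P,u')\ge1/32$.*

### 4.3 Proof of Theorem 1

Let $b=\min\{B,\lfloor\theta^2n/(256\sigma^2)\rfloor\}$. The theorem is trivial for large $C$ if $L<4$ or $p\ge1$. It is also trivial if $b=0$, because $nL^{-1/\kappa}\ge1$. We exclude these cases and show that $b=O(pnk+1)$, which suffices.

**Smoothing the Analyzer.** Keep only the first $b$ coordinates of the estimate. Fix the public coins so that its expected squared $\ell_2$ error on uniform inputs from $[b]$ is at most $b\sigma^2$. Clipping and averaging over the analyzer's coins do not increase this error. So we may assume that the estimate is a deterministic function $f$ with values in $[0,n]^b$, extended arbitrarily to all finite sets of messages. Define
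$$F_j(V)=\mathbb E\Big[f(V\cup T_{j+1}\cup\dots\cup T_n)-\sum_{j<i\le n}e_{X_i}\Big].$$

The sequence $F_j(V_j)-\sum_{i\le j}e_{X_i}$ is the Doob martingale of the error vector. Its increments are orthogonal, so some $m\in(n/2,n]$ satisfies
$$\mathbb E\,\|F_m(V_m)-F_{m-1}(V_{m-1})-e_{X_m}\|^2\le\frac{2b\sigma^2}{n}\le\frac{\theta^2}{128}.\tag{1}$$
Fix this $m$, and note that $b\le m$.

**Moving One User.** Draw $(X,T)$ as in Lemma 8, together with two independent marked views $(V,S),(V',S')\sim\nu_{m-1}$. Let $\mathcal H,\mathcal H'$ be the corresponding events of Lemma 8, with independent auxiliary randomness. Given $(X,T)$, they are independent and equally likely. Hence $\Pr[\mathcal H\cap\mathcal H']\ge\theta^2/16$.

Put $u=F_m(V\cup T)$ and $u'=F_{m-1}(V)$. By (1) and Markov's inequality, the event
$$\mathcal E=\mathcal H\cap\mathcal H'\cap\{\|u-u'-e_X\|\le1/2\}$$
has probability at least $\theta^2/32$.

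For a pair of marked views $\omega=((W_1,S_1),(W_2,S_2))$, define
$$\mathcal P(\omega)=\{F_j((W_1\setminus S_1)\cup J):\ J\subseteq S_1\cup S_2,\ j\in\{m-1,m\}\}.$$
Consider the two pairs
$$\omega=((V\cup T,S\cup T),(V',S')),\qquad\omega'=((V,S),(V'\cup T,S'\cup T)).$$
In both, the unmarked part of the first view is $V\setminus S$, and the marked messages are $S\cup S'\cup T$. So $\mathcal P(\omega)=\mathcal P(\omega')$, and this set contains $u$ and $u'$. Lemma 9(2) gives
$$\mathbb E\big[\mathbf 1_{\mathcal H}\,\mathrm{risk}_X(\mathcal P(\omega),u)\big]+\mathbb E\big[\mathbf 1_{\mathcal H'}\,\mathrm{risk}_X(\mathcal P(\omega'),u')\big]\ge\frac{\theta^2}{1024}.\tag{2}$$

**Counting.** The point $u$ is a function of $\omega$. On $\mathcal H$, the law of $(X,\omega)$ is at most $\frac{16}\theta\mathrm{Unif}[b]\otimes\nu_m\otimes\nu_{m-1}$. Under this product measure, $X$ is independent of $\omega$, and the expected number of marked messages is at most $2pnk$.

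Since $|\mathcal P(\omega)|\le2^{|S_1|+|S_2|+1}$, Lemma 9(1) bounds the first term of (2) by
$$\frac{16}{\theta}\cdot\frac{24(pnk+1)}{b}.$$
The second term obeys the same bound, using $\nu_{m-1}\otimes\nu_m$. Thus $b=O(\theta^{-3}(pnk+1))$. ∎

## 5 The Random Line Mechanism

In this section $B=O(n)$, $\ln n\le L\le n^{1/3}$, and $n$ is sufficiently large. Set
$$d=\big\lceil\sqrt{\ln L/\ln\ln L}\,\big\rceil,\qquad a=\lceil L^{2/d}\rceil,\qquad Q=2da,$$
$$\beta=Q^{-4},\qquad\lambda=Q^7,\qquad\eta=\beta/(7\lambda),\qquad\varepsilon_1=(1-\gamma)\varepsilon/2 .$$
Both $Q$ and $(2d)^d$ are $\exp(O(\sqrt{\log L\log\log L}))$.

Below, $q$ ranges over the primes in $(Q/2,Q]$. By the prime number theorem, their product $P$ is at least $2^{Q/2}=L^{\omega(1)}$.

Split the buckets into blocks of size $a^d$, padding the last block. Identify each block with the grid $\{0,\dots,a-1\}^d$, which embeds in every $\mathbb F_q^d$. A message consists of a block, a prime $q$, and a point of $\mathbb F_q^d$. We write $M=q^d\ge L^2$.

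To form a *token* for $x$, choose for each $q$ an independent uniform line through $x$, and take the points of that line other than $x$. An *anti-token* is drawn in the same way, with each point repeated $q-1$ times. Both are labelled with the block of $x$.

**Algorithm 1: Randomizer, on input $x$.**

1. Send a token for $x$.
2. For each bucket, send $\mathrm{NB}(1/n,e^{-\varepsilon_1})$ fresh tokens and $\mathrm{NB}(1/n,e^{-\varepsilon_1})$ fresh anti-tokens.
3. For each block, prime $q$ and line, send $\mathrm{Poi}\big(\frac{e^{-\eta}\lambda(q-1)}{n(M-1)}\big)$ copies of the whole line.
4. For each block, prime $q$ and point, send $q\cdot\mathrm{NB}(1/n,e^{-\eta})$ copies of the point.

All samples are independent, and every point is a separate message. We call the messages of steps 3 and 4 the *flood*.

Let $f_{x,q}$ be the polynomial over $\mathbb F_q$, of degree less than $a$ in each variable, that equals $1$ at $x$ and $0$ on the rest of the grid.

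**Algorithm 2: Analyzer, for bucket $x$.**

1. For each $q$, compute $-\sum_yf_{x,q}(y)\bmod q$, summing over the messages with prime $q$ in the block of $x$.
2. Combine the results into a residue modulo $P$.

**Accuracy.** The degree of $f_{x,q}$ is at most $d(a-1)\le q-2$, so $f_{x,q}$ sums to zero on every line. The flood therefore contributes nothing. A token for $x'$ contributes $\mathbf 1[x=x']$, and an anti-token contributes the negative of this.

**Observation 10.** *The analyzer obtains $h_x+Z_x\bmod P$ for every $x$, where the $Z_x$ are independent $\mathrm{DLap}(\varepsilon_1)$ variables.*

A coarse estimate of $h_x$ removes the modulus; see Appendix C.3.

**Expected Communication.** Tokens and anti-tokens have at most $Q^3$ messages each. The total flood of one block has expected size at most $Q^{d+1}(\lambda+Q/\eta)=a^d(2d)^dQ^{O(1)}$. Since $a^d=L^{2+o(1)}\le n$, there are $O(n)$ buckets after padding.

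**Observation 11.** *Each user sends $(2d)^dQ^{O(1)}$ messages of $O(\log n)$ bits in expectation.*

**Privacy.** Fix a block and a prime. Over all users, step 4 contributes $qc_y$ copies of each point $y$, where the $c_y\sim\mathrm{NB}(1,e^{-\eta})$ are independent. Call the flood *good* if at most $2\beta M$ points have $c_y<7\lambda$. Let $\Phi$ be the law of the flood for this block and prime, and $\Phi^{\rm good}$ its law on the good event.

The main step says that a good flood can be explained as containing a token and an anti-token.

**Lemma 12 (Exchange).** *Let $x$ be in the block. Let $\mathcal A$ be the law of the prime-$q$ part of a token for $x$ together with an independent anti-token for $x$. Then $\Phi^{\rm good}\le e^{5Q\beta}\,\mathcal A*\Phi$.*

**Lemma 13.** *Algorithm 1 is $(2\varepsilon_1+5/Q^2,\ \delta/2)$-DP.*

*Proof.* Let $\mathcal N$ be the law of all messages from steps 2–4. Let $E_x$ and $\bar E_x$ be the laws of a token and an anti-token for $x$. The numbers of noise tokens and anti-tokens are geometric, so
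$$E_x*\mathcal N\le e^{\varepsilon_1}\mathcal N,\qquad\bar E_x*\mathcal N\le e^{\varepsilon_1}\mathcal N.\tag{3}$$

Consider changing one input from $x$ to $x'$. Let $\mathcal N^{\rm bad}$ be the law of the noise on the event that, for some prime, the flood in the block of $x'$ is not good. We have $\Pr[c_y<7\lambda]\le7\lambda\eta=\beta$. By a Chernoff bound, $\mathcal N^{\rm bad}$ has mass at most $Qe^{-\beta L^2/3}\le e^{-\varepsilon_1}\delta/2$.

Applying Lemma 12 to each of the at most $Q$ primes gives
$$\mathcal N\le e^{5/Q^2}E_{x'}*\bar E_{x'}*\mathcal N+\mathcal N^{\rm bad}.$$
Together with (3), this yields
$$E_x*\mathcal N\le e^{2\varepsilon_1+5/Q^2}E_{x'}*\mathcal N+e^{\varepsilon_1}\mathcal N^{\rm bad}.$$
Adding the other users' tokens is post-processing. ∎

## 6 Conclusions and Open Questions

For $\delta=o(1)$, central accuracy with vanishing overhead is possible for histograms only when $B=o(n/L)$. For $B=\Omega(n)$, the required number of messages is unbounded, yet it is subpolynomial in $L$ in the range of Theorem 3.

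The main open problem is to close the gap between Corollary 2 and Theorem 3. Our protocol is an asymptotic result, and a practical one with $o(L)$ messages would be valuable. We also do not know whether Theorem 1 holds when users may run different randomizers, or whether public coins are needed when $B\gg n$.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 5

Let $\psi(T)$ be an item maximizing $p_x(T)$, and let $\zeta_x=\Pr[\psi(R(x))\ne x]$. If $\psi(T)\ne x$, then $p_x(T)\le1/2$. Hence
$$\mu(x)\zeta_x=\mathbb E[p_x(T)\mathbf 1[\psi(T)\ne x]]\le2v_x/n .$$
Discard the item $\psi(\emptyset)$. There remain a heavy item $z$ with $\zeta_z\le6A/n$, and a set $I$ of at least $b/2-1\ge b/4$ light items with $\zeta_x\le\theta_0$.

Let $Y_x$ be the set of messages $y$ with $\psi(\{y\})=x$. These sets are disjoint. For $x\in I\cup\{z\}$, the output $R(x)$ is empty with probability at most $\zeta_x$. Since $\mathbb E|R(x)|\le1+\rho$, it has two or more messages with probability at most $\rho+\zeta_x$. Therefore
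$$\Pr[R(x)\text{ is a single message in }Y_x]\ge1-\rho-2\zeta_x.\tag{4}$$

In particular, $R(z)$ has at most $2\rho+2\zeta_z$ messages outside $Y_z$ in expectation. So for some $x\in I$, the probability $s$ that $R(z)$ meets $Y_x$ satisfies $s\le8(\rho+\zeta_z)/b$.

It suffices to show that $sn\ge L/4$. This is clear if $s\ge1/2$, since $L\le n$. Otherwise, compare the datasets $(z,\dots,z)$ and $(x,z,\dots,z)$ on the event that no message lies in $Y_x$. By (4) and privacy,
$$(1-s)^n\le e^\varepsilon\cdot3\theta_0(1-s)^{n-1}+e^{-L}=\tfrac14(1-s)^{n-1}+e^{-L}.$$
Thus $e^{-2sn}\le(1-s)^{n-1}\le4e^{-L}$, which gives $sn\ge L/4$. ∎

### A.2 Proof of Theorem 4

**Part 1.** Let $b=\min\{B-2,\lfloor\theta_0n/(36\sigma^2)\rfloor\}$. If $b<4$, then $\sigma^2=\Omega(n)$, and the claim follows from $L\le n$.

Otherwise, fix public coins for which $v_1+v_2+\frac1b\sum_{x\text{ light}}v_x\le3\sigma^2$. At least half of the light items have $v_x\le6\sigma^2\le\theta_0n/(6b)$. Lemma 5 gives $\rho n+18\sigma^2\ge bL/32$, as required.

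**Part 2.** We use two published facts.

- There is an absolute constant $C_0$ with the following property (Feller, 1943). Suppose a sum of independent $[0,1]$-valued variables has variance $s^2\ge C_0$, and $0\le\alpha\le s^2/C_0$. Then the sum exceeds its mean by more than $\alpha$ with probability at least $e^{-C_0(1+\alpha^2/s^2)}$. The same holds below the mean.
- The bin loads of independent, not necessarily identically distributed, balls are negatively associated (Dubhashi & Ranjan, 1998). In particular, the probability that several loads all lie below given thresholds is at most the product of the individual probabilities. The same holds above thresholds.

We may assume $\delta=1/n$. Let $b=\lceil225\rho n/\ln n\rceil$ and $\alpha=c\ln n/\sqrt\rho$. Draw the inputs from $\mu$ and fix any public coins. We show that the $\ell_\infty$ error is at most $\alpha$ with probability $o(1)$.

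The conclusion of Lemma 5 fails for $A=\rho n$. So one of the following holds:

- (a) some heavy item has $v_x>\rho n$;
- (b) more than $b/2$ light items have $v_x>\theta_0n/(6b)\ge\theta_0\ln n/(1400\rho)$.

For small $c$, all these items have $v_x\ge16\ln n$. Condition on the unshuffled messages and on all remaining coins of the shuffler and analyzer. The estimate is now fixed, and the inputs are still independent. The conditional variance of $h_x$ is $\sum_ip_x(T_i)(1-p_x(T_i))$. By a Chernoff bound, it is at least $v_x/2$ for all the items above, except with probability $1/n$.

In case (a), the conditional standard deviation is $\Omega(n^{3/8})$, while $\alpha\le n^{1/8}\ln n$. By the Berry–Esseen theorem, $h_x$ is within $\alpha$ of the estimate with probability $o(1)$.

In case (b), for small $c$, the first fact shows that each of these $h_x$ deviates from its conditional mean by more than $\alpha$, in each direction, with probability at least $n^{-1/2}$. At least $b/4$ of their estimates lie weakly on the same side of the conditional mean. By the second fact, all of those estimates are accurate with probability at most $(1-n^{-1/2})^{b/4}=o(1)$. ∎

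## B Missing Proofs from Section 4

### B.1 Proof of Lemma 6

For $j\le t$, let
$$\pi_j=\prod_{0\le i<j}\frac{N-n-i}{N-1-i}.$$
Since $N\ge2n$ and $t\le n/4$, each factor lies in $[3/8,1]$. Hence $\pi_j\ge\pi_t\ge e^{-t}$.

Consider the following test on the view of users $1,\dots,n$.

1. Simulate users $n+1,\dots,N$ with uniform inputs, and compute $\Lambda(V_N)$.
2. Reject if the list contains a message that was not simulated.
3. Otherwise, let $j$ be the number of simulated users who own a listed message. Accept with probability $\pi_t/\pi_j$.

Let $O\subseteq[N]$ be the set of owners of the listed messages. Whether $X_1$ is uniform or fixed, users $2,\dots,N$ are exchangeable, and permuting them does not change $V_N$. So, given $1\notin O$ and $|O|=j$, the set $O$ is a uniform $j$-subset of $\{2,\dots,N\}$. It consists only of simulated users with probability $\pi_j$. The test therefore accepts with probability exactly $\pi_t\Pr[1\notin O]$.

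When $X_1$ is uniform, all users are exchangeable, so $\Pr[1\notin O]\ge1-t/N\ge7/8$. Applying DP and averaging over the inputs gives
$$\tfrac78\,\pi_t\le e^\varepsilon\pi_t\Pr[1\notin O\mid X_1=x]+e^{-L}.$$
The claim follows because $e^{-L}/\pi_t\le e^{-3L/4}\le1/4$. ∎

### B.2 Proof of Lemma 7

Let $U_i=(X_i,T_i)$ and $g_j=H(U_1\mid V_j)$. This is finite because $T_1\subseteq V_j$. It is nondecreasing in $j$ by data processing. The chain rule, independence and symmetry give
$$G_j:=H(U_1,\dots,U_j\mid V_j)=g_j+G_{j-1}=g_1+\dots+g_j .$$

Given $V_{2j}$, its subset $V_j$ can be described with one bit per message. Hence $G_{2j}\le2jk+2G_j$. The averages $\bar g_j=G_j/j$ thus satisfy $\bar g_{2j}\le\bar g_j+k$. By monotonicity,
$$\bar g_j\le g_j\le2\bar g_{2j}-\bar g_j\le\bar g_j+2k .$$
It follows that $g_{4m}\le\bar g_{4m}+2k\le\bar g_m+4k\le g_m+4k$.

Finally, $V_N\setminus V_m$ is independent of $(U_1,V_m)$. Therefore
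$$I(T_1;V_m\mid X_1,V_N)\le I(U_1;V_m\mid V_N)=g_N-g_m\le4k.\qquad∎$$

### B.3 Proof of Lemma 8

Identify $(X,T,V\cup T)$ with $(X_1,T_1,V_m)$. Users $m+1,\dots,N$ serve as the auxiliary randomness. For a set $J$ of messages, let
$$P_m(J)=\Pr[T_1=J\mid X_1,V_m],\qquad P_N(J)=\Pr[T_1=J\mid X_1,V_N].$$
Note that $P_m$ is also the conditional law of $T_1$ given $(X_1,V_m,V_N)$.

**A Spread Part of the Posterior.** Give each $y\in V_N$ the weight $\sum_{J\ni y,\,|J|\le\kappa}P_N(J)$. Let $\Lambda_{X_1}(V_N)$ consist of the $t$ heaviest messages, or of all messages if there are fewer. The weights sum to at most $\kappa$, so every unlisted message has weight at most $\kappa/t$.

Call $J$ *hidden* if it misses the list, $|J|\le\kappa$, and $P_m(J)\le2^{20\kappa/\theta}P_N(J)$.

By Lemma 7, $\log_2(P_m(T_1)/P_N(T_1))$ has mean at most $4k$. Its negative part has mean at most $1$, because $s\log_2(1/s)\le1$ on $[0,1]$. Its positive part therefore has mean at most $5\kappa$. By Markov's inequality, the last condition fails for $T_1$ with probability at most $\theta/4$. With Lemma 6, we get
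$$\Pr[T_1\text{ is hidden}]\ge\theta-\theta/4-\theta/4=\theta/2 .$$

Define $w(J)=\Pr[T_1=J\text{ and }T_1\text{ is hidden}\mid X_1,V_m]$. This is the average of $P_m(J)\mathbf 1[J\text{ hidden}]$ over the auxiliary users. So $w$ is supported on sets of size at most $\kappa$, and for every $y\in V_m$,
$$\sum_{J\ni y}w(J)\le2^{20\kappa/\theta}\kappa/t=p^\kappa/\kappa.\tag{5}$$

**The Second Moment.** Write $S^*=S\cup T$. On the event that $T_1$ is hidden, the law of $(X_1,V_m,S^*)$ has density $rZ$ with respect to $\mathrm{Unif}[b]\otimes\nu_m$, where
$$r(x,V_m)=b\Pr[X_1=x\mid V_m],\qquad Z=\sum_Jw(J)\,p^{-|J|}\,\mathbf 1[J\subseteq S^*].$$

We compute moments under the product measure. By (5),
$$\mathbb E[Z^2\mid x,V_m]=\sum_{J,J'}w(J)w(J')p^{-|J\cap J'|}\le1+\kappa\cdot\frac{p^\kappa}{\kappa}\cdot p^{-\kappa}=2 .$$
By symmetry, $\Pr[X_1=x\mid V_m]$ is the conditional mean of the fraction of the first $m$ users who hold $x$. Jensen's inequality gives $\mathbb E[r^2]\le b(1/m+1/b)\le2$.

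Hence $\mathbb E[(rZ)^2]\le4$, and so $\mathbb E[rZ\,\mathbf 1[rZ>16/\theta]]\le\theta/4$. Take $\mathcal H$ to be the event that $T_1$ is hidden and $rZ\le16/\theta$. ∎

### B.4 Proof of Lemma 9

For part 1, let $v=\Pi(u+G)$. From $\|v-u-G\|\le\|G\|$ we get $\|v-u\|^2\le2\langle G,v-u\rangle$. Thus $\|v-u\|$ is at most twice the largest absolute value among at most $|\mathcal P|$ standard normal variables $\xi$. Since $\mathbb Ee^{\xi^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max\xi^2\le4\ln(\sqrt2|\mathcal P|)$.

For part 2, we have $\|u-u'\|\le3/2$. So the minimum of the densities of $u+G$ and $u'+G$ integrates to at least $\Pr[|\xi|\ge3/4]\ge1/4$. Also $u_x-u'_x\ge1/2$, so $(s-u_x)^2+(s-u'_x)^2\ge1/8$ for every real $s$. Integrating this against the minimum of the densities proves the claim. ∎

## C Missing Proofs from Section 5

### C.1 Sums of Random Lines

Fix $q$, and identify multisets of points with vectors indexed by $\mathbb F_q^d$. Congruences are modulo $q$.

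Let $\mathcal K$ be the $\mathbb F_q$-span of the indicator vectors of lines. Then $\mathcal K^\perp$ consists of the functions that sum to zero on every line. For a set $D$ of points, let $\mathcal K_D$ be the subspace of $\mathcal K$ that vanishes on $D$.

The next lemma is the self-correction argument of Rubinfeld & Sudan (1996), included for completeness.

**Lemma 14.** *Let $f:\mathbb F_q^d\to\mathbb F_q$ and $\tau=\Pr_{y,v}[\sum_{i\in\mathbb F_q}f(y+iv)\ne0]$, where $y,v$ are uniform. If $\tau\le1/(4q^2)$, then $f$ differs from some $g\in\mathcal K^\perp$ in at most $2\tau M$ points.*

*Proof.* Let $f^v(y)=-\sum_{i\ne0}f(y+iv)$. Fix $y$ and draw $v,v'$ uniformly. For $i\ne0$, each of the pairs $(y+iv,v')$ and $(y+iv',v)$ is uniform. So, except with probability $2q\tau$,
$$f^v(y)=\sum_{i,j\ne0}f(y+iv+jv')=f^{v'}(y).$$
Hence some value $g(y)$ satisfies $\Pr_v[f^v(y)=g(y)]\ge1-2q\tau\ge1/2$. Wherever $f(y)\ne g(y)$, the line sum is nonzero for at least half of all $v$. So $f$ and $g$ differ in at most $2\tau M$ points.

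Now fix $y,z$ and draw $v,v'$ uniformly. Except with probability $2q^2\tau+q\tau<1$, both of the following hold:

- $g(y+jz)=f^{v+jv'}(y+jz)$ for all $j$;
- $\sum_jf(y+iv+j(z+iv'))=0$ for all $i\ne0$.

Together they give $\sum_jg(y+jz)=0$. ∎

Let the *line process* give each line an independent Poisson multiplicity with mean $\lambda(q-1)/(M-1)$. The lines through any one point then have total rate $\lambda$.

**Lemma 15.** *Let $\ell$ be the sum of those lines of the process that avoid $D$, and let $z\in\mathcal K_D$.*

1. *If $|D|\le M/(8q^3)$, then $\big|\,|\mathcal K_D|\Pr[\ell\equiv z]-1\big|\le\beta$.*
2. *If $|D|+1\le M/(8q^3)$, then $\Pr[\ell\equiv z\text{ and }\max_y\ell(y)\le6\lambda]\ge(1-2\beta)/|\mathcal K_D|$.*

*Proof.* The characters of $\mathcal K_D$ are indexed by the cosets of $\mathcal K^\perp+\mathbb F_q^D$. Represent a nonzero coset by a function $f$ of minimum support size $w\ge1$. This $f$ vanishes on $D$. We claim that the lines that avoid $D$ and have nonzero $f$-sum have total rate at least $\lambda w/(8q^3)$.

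*Case I: $w\le M/(4q)$.* Each point of the support lies on at least $M/q$ lines. At most $w+|D|\le M/(2q)$ of these meet $D$ or another point of the support. The remaining lines have nonzero sum, and they are distinct for distinct points of the support. Their total rate is at least $\lambda w/2$.

*Case II: $w>M/(4q)$.* By minimality of $w$ and Lemma 14, more than a $1/(4q^2)$ fraction of lines have nonzero sum. (Pairs with $v=0$ always have sum zero.) At most a $q|D|/M\le1/(8q^2)$ fraction of lines meet $D$. All lines together have rate $\lambda M/q$, and the claim follows.

For $j\not\equiv0$ we have $1-\cos(2\pi j/q)\ge8/q^2$. So the Fourier coefficient of $\ell$ at $f$ has modulus at most $e^{-\lambda w/q^5}$. There are at most $(Mq)^w$ functions with support size $w$, and $\lambda\ge q^5\ln(2Mq/\beta)$. The moduli of the nontrivial coefficients therefore sum to at most $\sum_{w\ge1}(\beta/2)^w\le\beta$. Fourier inversion proves part 1.

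For part 2, fix $y\notin D$. We have $\Pr[\ell(y)>6\lambda]\le2^{-6\lambda}$. Condition on the lines through $y$, and apply part 1 to $D\cup\{y\}$. The conditional probability that $\ell\equiv z$ is at most $2/|\mathcal K_{D\cup\{y\}}|\le2q/|\mathcal K_D|$. Summing over $y$ removes at most $2qM2^{-6\lambda}/|\mathcal K_D|\le\beta/|\mathcal K_D|$ from the bound in part 1. ∎

### C.2 Proof of Lemma 12

Let $\ell$ be the sum of all lines of the line process. The actual flood has line rates smaller by a factor $e^{-\eta}$. Up to normalization, this weights each line by $e^{-\eta}$. Each unit of $c$ has weight $e^{-\eta}$ as well, and both consist of $q$ messages. So there is a constant $Z_0$ such that, for every multiset $u$,
$$\Phi(u)=Z_0\,e^{-\eta|u|/q}\,\Pr[\ell\le u,\ \ell\equiv u].\tag{6}$$
The same formula holds for $\Phi^{\rm good}$, with the added condition that $c=(u-\ell)/q$ is good.

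Fix $u$. Write $\ell_D$ for the sum of the lines that meet $D$. Start with $D=\emptyset$. While some $y\notin D$ has $u(y)-\ell_D(y)<7\lambda$, add the first such $y$ to $D$.

This procedure inspects only lines that meet the final set $D$. Conditioned on its history, $\ell_0=\ell-\ell_D$ is therefore distributed as in Lemma 15.

Let $\mathcal E$ be the event that $|D|\le2\beta M$, $\ell_D\le u$, and $u-\ell_D$ lies in $\mathcal K_D$ modulo $q$. It is determined by the history. On $\mathcal E$ we have $|D|+1\le M/(8q^3)$, since $\beta=Q^{-4}$ and $M=Q^{\omega(1)}$. Put
$$W=Z_0\,e^{-\eta|u|/q}\,\mathbb E[\mathbf 1_{\mathcal E}/|\mathcal K_D|].$$

**Upper Bound.** Suppose $u=\ell+qc$ with $c\ge0$ good. Every point added to $D$ satisfied $qc_y\le u(y)-\ell_D(y)<7\lambda$, so $|D|\le2\beta M$. Thus $\mathcal E$ holds and $\ell_0\equiv u-\ell_D$. By Lemma 15(1),
$$\Phi^{\rm good}(u)\le(1+\beta)W.$$

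**Lower Bound.** Draw $s\sim\mathcal A$ independently. Its entries are at most $q$. Modulo $q$ it is the difference of two lines through $x$, so it lies in $\mathcal K$. A random punctured line contains any given point with probability at most $q/M$. Hence, on $\mathcal E$, the vector $s$ vanishes on $D$ with probability at least $1-4q\beta$.

Suppose it does, and suppose also that $\ell_0\equiv u-\ell_D-s$ and $\max_y\ell_0(y)\le6\lambda$. On $D$, both $\ell_0$ and $s$ vanish. Outside $D$, we have $\ell_0+s\le6\lambda+q\le7\lambda\le u-\ell_D$. So $\ell\le u-s$ and $\ell\equiv u-s$.

By (6), Lemma 15(2) and $e^{\eta|s|/q}\ge1$,
$$(\mathcal A*\Phi)(u)=\mathbb E_s\Phi(u-s)\ge(1-4q\beta)(1-2\beta)W .$$
For large $Q$, the ratio of the two bounds is at most $e^{5Q\beta}$. ∎

### C.3 Proof of Theorem 3

**The Case $B=O(n)$.** We may assume $B\ge n$. We use Theorem 3.7 of Luo et al. (2022). For constant $\varepsilon'\le3$ and any integer $2\le b\le B/2$, it gives a private-coin $(\varepsilon',\delta')$-DP protocol with $1+O(b\log(1/\delta')/n)$ expected messages of $O(\log B)$ bits. Except with probability $\xi$, its $\ell_\infty$ error is
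$$O\Big(\log(B/\xi)+\sqrt{\log(B/\xi)\,\big(n/b+\log(1/\delta')\big)}\Big).$$

Take $\varepsilon'=\min\{\gamma\varepsilon/2,1\}$, $\delta'=\delta/2$, $b=\lceil n/L\rceil$ and $\xi=n^{-4}$. This gives coarse estimates with error $O(L)$ using $O(1)$ messages. Run it alongside Algorithm 1. For each bucket, output the integer nearest to the coarse estimate that has the residue found by Algorithm 2.

*Privacy.* By Lemma 13 and composition, the protocol is $(\varepsilon,\delta)$-DP once $5/Q^2\le\gamma\varepsilon/2$.

*Accuracy.* Except with probability $n^{-3}$, all coarse errors and all $|Z_x|$ are $O(L)$. Since $P=L^{\omega(1)}$, Observation 10 shows that the output is then exactly $h+Z$.

*Communication.* The bound follows from Observation 11.

**Arbitrary $B$.** Use the public coins to draw six independent, pairwise independent hash functions from $[B]$ to $[Kn]$, where the constant $K$ is chosen below. Run the protocol above on each hashed dataset, and clip its outputs to $[0,n]$. Each run estimates $h_x$ by its output for the hash of $x$.

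The *main* run has privacy parameters $((1-\gamma/3)\varepsilon,\delta/6)$ and uses $\gamma/3$ in place of $\gamma$. The variance $\sigma_0^2$ of its Laplace noise is below the target by a positive constant. Each of the five *auxiliary* runs has privacy parameters $(\gamma\varepsilon/15,\delta/6)$. By composition, the whole protocol is $(\varepsilon,\delta)$-DP.

Hash collisions add at most $1/K$ to a count in expectation. So each auxiliary estimate has expected absolute error at most a constant $C_1$ that does not depend on $K$. These five errors are independent. The error $\Delta$ of their median therefore satisfies $\Pr[|\Delta|>s]\le10(C_1/s)^3$.

Output the main estimate, clipped to the interval of radius $\tau$ around the median.

- If $|\Delta|\le\tau$, the interval contains $h_x$. The final error is then at most $2\tau$, and also at most the error of the main estimate.
- If $|\Delta|>\tau$, the final error is at most $2|\Delta|$.

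The main run fails, or hashes another user's item together with $x$, with probability at most $n^{-3}+1/K$. Hence the MSE is at most
$$\sigma_0^2+4\tau^2(1/K+n^{-3})+O(C_1^3/\tau).$$
Choosing first $\tau$ and then $K$ as large constants brings this below $\mathrm{Var}(\mathrm{DLap}((1-\gamma)\varepsilon/2))$. ∎
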